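# PARAMETRIC RATES FOR GAUSSIAN COPULA GRAPHICAL MODELS UNDER ANY LEVEL OF RANDOM CONTAMINATION

Claude

*Autonomous unpublished manuscript*

We study graph estimation from nonparanormal data whose cells are replaced at random by outliers. The marginal transformations, the outlier distributions and the contamination levels are all unknown. Existing guarantees contain a bias proportional to the contamination level $r$. We show that this bias can be removed. For independent outliers and any fixed $r<1$, a polynomial-time rank-based procedure recovers a bounded-degree graph whose edges are of order $\sqrt{\log d/n}$, the optimal order for clean Gaussian data. This holds although the minimax rate for the correlation matrix is only $(\log d/n)^{1/4}$. When the outliers have an arbitrary joint distribution, the optimal edge threshold is $\sqrt{\log d/n}+r^2$. When each outlier may depend on the value it replaces and $r\le 1/8$, consistent recovery is still possible and the optimal threshold is $1/\log n$.

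**1. Introduction.** We wish to estimate the conditional independence graph of a $d$-dimensional random vector $Y$ from $n$ observations, when $d$ is large, $Y$ is not Gaussian, and a fixed fraction of the recorded values are wrong.

The nonparanormal model of Liu, Lafferty and Wasserman (2009) assumes that unknown monotone transformations of the coordinates of $Y$ are jointly $N_d(0,\Sigma)$. The graph is then the support of $\Omega=\Sigma^{-1}$. Liu, Han, Yuan, Lafferty and Wasserman (2012) introduced the nonparanormal SKEPTIC, which estimates $\Sigma$ from Kendall's tau or Spearman's rho. It has two aims: to allow non-Gaussian margins and to resist outliers. They proved that the first costs nothing in the rate of convergence. They examined the second by simulation, replacing up to 20% of each column at random, and reported a tradeoff between efficiency and robustness.

Random replacement of cells is formalized by the independent contamination model of Alqallaf et al. (2009). Öllerer and Croux (2015), Tarr, Müller and Weber (2016) and Katayama, Fujisawa and Drton (2018) treat it by plugging robust pairwise estimates into a Gaussian graph estimator. For rank correlations, Loh and Tan (2018) prove an entrywise bound of order $\sqrt{\log d/n}+r$. Lounici and Pacreau (2023) correct the sample covariance using a known or estimated fraction of clean cells, and their bound also has a term linear in the contamination. Such guarantees say nothing about edges weaker than $r$, however large the sample.

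In this paper we show that, for bounded-degree graphs, resistance to independent random outliers also costs nothing in the rate. The outliers may form the majority of the data, and they may have the same marginal distribution as the clean values. More generally, we determine the minimax rates under three contamination mechanisms. With $\delta_0=\sqrt{\log d/n}$ and bounded degree, they are as follows.

| Outliers | Weakest recoverable edge | Entrywise error for $\Sigma$ |
|---|---|---|
| Independent of $Y$ and of each other, $r\le r_0<1$ | $\delta_0$ | $\delta_0+\sqrt{r\delta_0}$ |
| Independent of $Y$, arbitrary joint law, $r\le r_0<1$ | $\delta_0+r^2$ | $\delta_0+\sqrt{r\delta_0}+r^{3/2}$ |
| Each depends on its own clean value; fixed $0<r\le 1/8$, $\log d\le\sqrt n$ | $1/\log n$ | $1/\log n$ |

The main result rests on three observations.

1. Independent contamination multiplies the difference between a bivariate distribution and the product of its margins by a scalar. Two rank statistics, one a version of "three times Kendall minus twice Spearman," separate this scalar from the latent correlation.
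2. Pairs do not determine the contamination levels of individual variables accurately enough. A third-order rank cumulant, computed on one triple per variable, supplies what is missing.
3. The level of a weakly correlated variable cannot be estimated well by any method. However, the resulting error only rescales the entries of $\Omega$, up to a remainder of parametric size.

In related work, Katiyar, Hoffmann and Caramanis (2019) and Zahin et al. (2022) show that unknown additive Gaussian noise can make a Gaussian graph unidentifiable. Goel, Kane and Klivans (2019) learn Ising models under independent failures. Consistency at a fixed contamination level is known for some regression models; see Diakonikolas et al. (2026). The use of three coordinates to identify a nonparametric mixture goes back to Hall and Zhou (2003). Our logarithmic lower bound adapts the Fourier method of Cai and Jin (2010) and Kotekal and Gao (2024).

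Section 2 defines the models and Section 3 constructs the estimator. Section 4 gives the upper and lower bounds, and Section 5 discusses their limits. The longer proofs are in the appendix.

**2. Background.** We fix notation and describe the contamination models.

2.1. *Notation.* For a matrix $A$, let $\|A\|_{\max}$ be the largest absolute entry and $\|A\|_1$ the largest absolute column sum. For a signed measure, $\|\nu\|$ is the total variation norm. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\phi_\rho$ for the standard bivariate normal density with correlation $\rho$. For two or three random variables, $\operatorname{cum}$ denotes the expectation of the product of their centered versions.

Fix $\kappa\ge2$ and $r_0<1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $r_0$. Throughout, $d\ge3$, $M\ge3$, $0\le r\le r_0$ and $n\ge\max(4,\log d)$.

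2.2. *The Contaminated Nonparanormal.* Let $Y_j$ have a continuous distribution function $F_j$, and put $f_j=\Phi^{-1}\circ F_j$. We assume that $Z=(f_1(Y_1),\dots,f_d(Y_d))\sim N_d(0,\Sigma)$, where $\Sigma=[\rho_{jk}]$ is a correlation matrix. We also assume that $\Omega=\Sigma^{-1}$ satisfies $\|\Omega\|_1\le\kappa$ and has at most $M$ nonzero entries per row. Then $\lambda_{\min}(\Sigma)\ge1/\kappa$, and $|\rho_{jk}|\le\rho_0:=1-1/\kappa$ for $j\ne k$. The graph has *strength* $\beta$ if $|\Omega_{jk}|\ge\beta$ on every edge.

DEFINITION 2.1. *The class $\mathcal P(r,\eta)$ consists of the models*
$$X_j=(1-B_j)Y_j+B_jW_j,\qquad j=1,\dots,d,$$
*where $Y,W,B_1,\dots,B_d$ are independent, $B_j\in\{0,1\}$, and $a_j:=\mathbb P(B_j=0)\ge1-r$. The law of any three coordinates of $W$ is within total variation distance $\eta\in[0,1]$ of the product of its margins.*

The margins of $W$ are arbitrary and may have atoms. The case $\eta=0$ covers independent outliers. The case $\eta=1$ places no restriction on $W$ and is the mechanism studied by Loh and Tan (2018).

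DEFINITION 2.2. *The class $\mathcal Q(r)$ consists of the models in which, given $Y$, the $X_j$ are independent, the law of $X_j$ depends only on $Y_j$, and $\mathbb P(X_j=Y_j\mid Y)\ge1-r$.*

This class includes additive outliers and value-dependent dropout. In both classes we observe $n$ independent copies of $X$. We write
$$\delta_0=\sqrt{\log d/n},\qquad \delta=\delta_0+\eta r^2 .$$

2.3. *The Bias of Rank Correlations.* The term linear in $r$ is a real feature of the SKEPTIC. Consider the path $2-1-3$ with $\rho_{12}=\rho_{13}=t$ and $\rho_{23}=t^2$. Replace $Y_1$ by an independent copy with probability $r$. This multiplies Spearman's rho for the pairs $(1,2)$ and $(1,3)$ by $1-r$ and leaves the pair $(2,3)$ unchanged. The inverse of the limiting SKEPTIC matrix then has a false edge of order $rt^2$.

**3. The Decontaminated SKEPTIC.** The estimator uses two population identities. For covariances, the first is standard; see Loh and Tan (2018).

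LEMMA 3.1. *In $\mathcal P(r,\eta)$, let $T$ be a set of two or three indices and let the functions $g_j$ be bounded. Then*
$$\operatorname{cum}\big(g_j(X_j)\big)_{j\in T}=\prod_{j\in T}a_j\cdot\operatorname{cum}\big(g_j(Y_j)\big)_{j\in T}+\prod_{j\in T}(1-a_j)\cdot\operatorname{cum}\big(g_j(W_j)\big)_{j\in T}.$$
*If $|g_j|\le1$, the last term is at most $C\eta r^2$ in absolute value.*

PROOF. Let $U_j$ and $V_j$ be the centered versions of $g_j(Y_j)$ and $g_j(W_j)$. Conditioning on $(Y,W)$ shows that the left side is $\mathbb E\prod_{j\in T}(a_jU_j+(1-a_j)V_j)$. Each mixed term contains exactly one $U$ or exactly one $V$, so it has mean zero. The last cumulant vanishes under a product law, which gives the bound. □

Fix a pair $j\ne k$ and write $\theta=a_ja_k$ and $\rho=\rho_{jk}=\sin\alpha$, with $|\alpha|<\pi/2$. Let $\nu_{jk}$ be the law of $(X_j,X_k)$ minus the product of its margins. Let $\nu^0_{jk}$ be $\theta$ times the same difference for $(Y_j,Y_k)$. Lemma 3.1 gives $\|\nu_{jk}-\nu^0_{jk}\|\le2\eta r^2$. By Plackett's identity, the distribution function of $\nu^0_{jk}$ is
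$$D^0_{jk}(x,y)=\theta\int_0^\rho\phi_s\big(f_j(x),f_k(y)\big)\,ds. \tag{3.1}$$

LEMMA 3.2. *Let $J(\alpha)=\{\alpha-2\arcsin(\tfrac12\sin\alpha)\}/\alpha^2$, with $J(0)=0$. Then*
$$2\pi\big(\sup D^0_{jk}+\inf D^0_{jk}\big)=\theta\alpha,\qquad 2\pi\int D^0_{jk}\,d\nu^0_{jk}=(\theta\alpha)^2J(\alpha).$$
*Moreover, $J$ is smooth and $J'>0$ on $(-\pi/2,\pi/2)$.*

The integral equals $\theta^2(3\tau-2\rho^S)/12$, where $\tau$ and $\rho^S$ are Kendall's tau and Spearman's rho for the clean pair. This is the combination in the inequality of Daniels (1950). When $\rho\neq0$, the two quantities in Lemma 3.2 determine both $\rho$ and $\theta$.

3.1. *Pair Statistics.* Let $\widehat\nu_{jk}$ be the sample version of $\nu_{jk}$. Its distribution function $\widehat D_{jk}$ is the process of Blum, Kiefer and Rosenblatt (1961). Superscripts $(1)$ and $(2)$ refer to the two halves of the sample. Define
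$$\widehat s_{jk}=2\pi\big(\sup\widehat D_{jk}+\inf\widehat D_{jk}\big),\qquad \widehat q_{jk}=2\pi\int\widehat D^{(1)}_{jk}\,d\widehat\nu^{(2)}_{jk}.$$
Let $\widehat\alpha_{jk}$ minimize $|\widehat q_{jk}-\widehat s_{jk}^{\,2}J(\alpha)|$ over $|\alpha|\le\arcsin\rho_0$. Put
$$\widehat\rho_{jk}=\sin\widehat\alpha_{jk},\qquad \widehat p_{jk}=\widehat s_{jk}\frac{\sin\widehat\alpha_{jk}}{\widehat\alpha_{jk}},\qquad \widehat v_{jk}=\widehat p_{jk}\widehat\rho_{jk},\qquad w_{jk}=|\widehat p_{jk}|,$$
with $\sin 0/0=1$. The statistics $\widehat p_{jk}$ and $\widehat v_{jk}$ estimate $a_ja_k\rho_{jk}$ and $a_ja_k\rho_{jk}^2$.

The *partner* $m(k)$ of $k$ maximizes $w_{kj}$ over $j\ne k$, and $w_k$ denotes the maximum. Let $l(k)$ maximize $\max(w_{kl},w_{m(k)l})$ over $l\notin\{k,m(k)\}$, and let $w_k'$ denote that maximum. Ties go to the smallest index. Set $T_k=\{k,m(k),l(k)\}$.

3.2. *Locating Latent Quantiles.* The clean quantiles of a variable cannot be read from its observed margin. We find them from its dependence on its partner. Let
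$$\Pi_\rho(u)=\sup_v\int_0^1\phi_{t\rho}(u,v)\,dt .$$
Let $L=L(\kappa,r_0)$ be the integer chosen in Lemma A.3, and let $\mathcal U=\{i/L:1\le i\le L^2\}$. For $u\in\mathcal U$, define
$$A_k(u)=\Big\{x:\ \sup_y|\widehat D_{k\,m(k)}(x,y)|\ge w_k\,\Pi_{\widehat\rho_{k\,m(k)}}(u)\Big\}.$$
Put $t_k(u)=\sup A_k(u)$ and $t_k(-u)=\inf A_k(u)$. If the set is empty or unbounded, take both to be the smallest observation in column $k$.

3.3. *Estimating the Contamination Levels.* Define the step functions
$$\psi(z)=\frac1L\sum_{u\in\mathcal U}\{I(z>u)-I(z\le-u)\},\qquad \chi(z)=\frac{I(z>1)+I(z\le-1)}{2\phi(1)}.$$
Obtain $\widehat\psi_k$ and $\widehat\chi_k$ by replacing each threshold $\pm u$ with $t_k(\pm u)$. Let $\widehat c_{k;jl}$ be the sample cumulant of $\widehat\chi_k(X_k)$, $\widehat\psi_j(X_j)$ and $\widehat\psi_l(X_l)$. Its Gaussian counterpart is the known function
$$G(\rho_{kj},\rho_{kl},\rho_{jl})=\operatorname{cum}\big(\chi(Z_k),\psi(Z_j),\psi(Z_l)\big).$$

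Let $\mathcal K$ be the set of $3\times3$ correlation matrices with smallest eigenvalue at least $1/\kappa$. A parameter $(a,\rho)\in[1-r,1]^3\times\mathcal K$ for a triple determines nine numbers, three of each of the types
$$a_ja_k\rho_{jk},\qquad a_ja_k\rho_{jk}^2,\qquad a_ja_ka_l\,G(\rho_{kj},\rho_{kl},\rho_{jl}). \tag{3.2}$$
For each distinct triple among $T_1,\dots,T_d$, choose one parameter that minimizes the largest difference between (3.2) and the statistics $\widehat p_{jk},\widehat v_{jk},\widehat c_{k;jl}$. Let $\widehat a_k$ be the value fitted to $k$ in $T_k$. The *decontaminated* SKEPTIC is
$$\widehat S_{jk}=\frac{\widehat p_{jk}}{\widehat a_j\widehat a_k}\quad(j\ne k),\qquad \widehat S_{jj}=1 .$$

3.4. *Estimating the Graph.* We apply the CLIME program of Cai, Liu and Luo (2011):
$$\widehat\Omega\in\arg\min\Big\{\sum_{j,k}|\Theta_{jk}|:\ \|\widehat S\Theta-I\|_{\max}\le\Delta\Big\}. \tag{3.3}$$
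For $j<k$, we declare an edge with the sign of $\widehat\Omega_{jk}$ when $|\widehat\Omega_{jk}|>2\kappa\Delta/(1-r)^2$.

3.5. *Computational Complexity.* The procedure depends on the data only through the ranks. All the statistics can be computed in $O(d^2n^2)$ operations. There are at most $d$ fits, each in six variables. The proofs allow an optimization error of order $n^{-1/2}$, so a search over a net of $O(n^3)$ points suffices for each fit. Finally, (3.3) is a linear program.

**4. Theoretical Properties.** We first describe the error in the fitted levels. The guarantees for the graph and for the matrices follow from that description.

4.1. *Accuracy of the Fitted Levels.* Let $\lambda_j=a_j/\widehat a_j\in[1-r,(1-r)^{-1}]$. These ratios need not be close to one. The next result shows that they are close to one wherever the graph is affected.

PROPOSITION 4.1. *In $\mathcal P(r,\eta)$, with probability at least $1-1/d$, all distinct $j,k,l$ satisfy*
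$$|\widehat S_{jk}-\lambda_j\lambda_k\rho_{jk}|\le C\delta, \tag{4.1}$$
$$|\lambda_k\lambda_l-1|\,|\rho_{kl}|\,\big(|\rho_{kl}|+|\Omega_{kl}|\big)\le C\delta, \tag{4.2}$$
$$|\lambda_k-1|\,|\rho_{jk}|\,|\Omega_{kl}|\le C\delta. \tag{4.3}$$

4.2. *Graph Recovery and Matrix Estimation.* Define $\Omega^\lambda$ by $\Omega^\lambda_{jj}=\Omega_{jj}$ and $\Omega^\lambda_{jk}=\lambda_j\lambda_k\Omega_{jk}$ for $j\ne k$. It has the same zeros and signs as $\Omega$.

THEOREM 4.1 (Main Theorem). *There are constants $C_1,C_2$ such that, for every model in $\mathcal P(r,\eta)$, with probability at least $1-1/d$,*
$$\|\widehat S\,\Omega^\lambda-I\|_{\max}\le C_1M\delta .$$
*On this event, the procedure with $\Delta=C_1M\delta$ recovers the signed graph exactly whenever its strength satisfies*
$$\beta\ge C_2M\Big(\sqrt{\frac{\log d}{n}}+\eta r^2\Big).$$

PROOF. Let $\Sigma^\lambda$ have unit diagonal and off-diagonal entries $\lambda_j\lambda_k\rho_{jk}$. Since $\Sigma\Omega=I$,
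$$(\Sigma^\lambda\Omega^\lambda)_{jl}=\lambda_j\lambda_l\sum_{k\ne j,l}(\lambda_k^2-1)\rho_{jk}\Omega_{kl}\quad(j\ne l),$$
$$(\Sigma^\lambda\Omega^\lambda)_{ll}=1+\sum_{k\ne l}(\lambda_k^2\lambda_l^2-1)\rho_{kl}\Omega_{kl}.$$
Each sum has at most $M$ nonzero terms, and each term is $O(\delta)$ by (4.3) or (4.2). Together with (4.1) and $\|\Omega^\lambda\|_1\le\kappa/(1-r)^2$, this gives the first claim.

The rest is the usual CLIME argument. Let $\Theta$ be symmetric and feasible for (3.3). The program separates over columns, so $\|\widehat\Omega\|_1\le\|\Theta\|_1$. The identity $\widehat\Omega-\Theta=(I-\Theta\widehat S)\widehat\Omega+\Theta(\widehat S\widehat\Omega-I)$ then gives
$$\|\widehat\Omega-\Theta\|_{\max}\le2\Delta\|\Theta\|_1. \tag{4.4}$$
Take $\Theta=\Omega^\lambda$. No false edge exceeds the threshold. A true edge has $|\Omega^\lambda_{jk}|\ge(1-r)^2\beta$, which is more than twice the threshold when $C_2$ is large. □

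THEOREM 4.2. *On the event of Proposition 4.1,*
$$\|\widehat S-\Sigma\|_{\max}\le C(\delta+\sqrt{r\delta}).$$
*With $\Delta=C\kappa(\delta+\sqrt{r\delta})$, the solution of (3.3) satisfies $\|\widehat\Omega-\Omega\|_{\max}\le2\kappa\Delta$.*

PROOF. We have $|\lambda_j\lambda_k-1|\le Cr$, so (4.2) gives $\rho_{jk}^2(\lambda_j\lambda_k-1)^2\le Cr\delta$. Combine this with (4.1), and apply (4.4) with $\Theta=\Omega$. □

REMARK 4.1. Graph recovery requires only a crude upper bound on the contamination level. If $r_0$ replaces $r$ in Sections 3.3 and 3.4, the proof of Theorem 4.1 applies with the same $\delta$.

REMARK 4.2. If a further $\varepsilon n$ entries of each column are changed arbitrarily, Theorems 4.1 and 4.2 hold with $\delta+\varepsilon$ in place of $\delta$; see Section A.2. The random contamination of Liu et al. (2012) replaces exactly $\lfloor nr\rfloor$ entries per column. With probability at least $1-1/d$, it can be coupled to a model in $\mathcal P(r,0)$ with $\varepsilon=O(\delta_0)$. It is therefore covered at the parametric rate.

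REMARK 4.3. Efficiency on clean data can be retained by two preliminary tests. In Section 3.3, use a fit with $a=(1,1,1)$ whenever one has discrepancy at most $C\delta_0$. Then report the normal-score correlation matrix $\widehat S^{\rm ns}$ whenever $\|\widehat S^{\rm ns}-\widehat S\|_{\max}\le C'\delta_0$. Both theorems persist, because their proofs need only a discrepancy of order $\delta$ and (4.1).

For clean data, Zhao (2026, Corollary 2.8) proves that $\|\widehat S^{\rm ns}-\Sigma\|_{\max}\le C\delta_0$ with probability at least $1-C/d$. For large enough constants, the modified estimator thus equals the efficient estimator $\widehat S^{\rm ns}$ on clean data with probability at least $1-C/d$.

4.3. *Lower Bounds.* Theorem 4.2 is rate optimal, and so is Theorem 4.1 for bounded $M$.

THEOREM 4.3. *There is $c>0$ with the following properties.*

(i) *Every graph estimator fails with probability at least $1/4$ for some model in $\mathcal P(r,\eta)$ of strength $c\delta$.*

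(ii) *Every estimator of $\Sigma$, and every estimator of $\Omega$, has max-norm error at least $c(\delta+\sqrt{r\delta})$ with probability at least $1/4$ for some model in $\mathcal P(r,\eta)$.*

The next result explains why we use triples.

PROPOSITION 4.2. *For $0<\beta\le cr$, there are two models in $\mathcal P(r,0)$ of strength $\beta$ with different graphs, whose corresponding bivariate margins are all within total variation distance $C\beta^2/r$.*

Thus knowing all bivariate distributions to accuracy $\delta_0$ does not determine edges below the order $\sqrt{r\delta_0}$, when $\delta_0\le cr$. The usual analysis of plug-in estimators uses only information of this kind.

4.4. *Outliers That Depend on the Clean Value.* The parametric rate requires independence between the outliers and the values they replace. Consistency does not.

THEOREM 4.4. *Fix $0<r\le1/8$, and let the constants depend on $\kappa$ and $r$. Suppose that $n$ is large and $\log d\le\sqrt n$.*

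(i) *There is an estimator $\widetilde S$ such that $\|\widetilde S-\Sigma\|_{\max}\le C/\log n$ with probability at least $1-1/d$, for every model in $\mathcal Q(r)$. On this event, thresholded CLIME applied to $\widetilde S$ recovers every graph of strength $C'/\log n$.*

(ii) *Every graph estimator fails with probability at least $1/4$ for some model in $\mathcal Q(r)$ of strength $c/\log n$. Every estimator of $\Sigma$ has max-norm error at least $c/\log n$ with probability at least $1/4$ for some model in $\mathcal Q(r)$.*

**5. Conclusions and Discussion.** For well-conditioned graphs of bounded degree, unknown margins and independent random outliers together change the sample size needed for graph recovery by only a constant factor. Dependence among the outliers creates an unavoidable threshold of order $r^2$. Under contamination, the graph can be learned at a faster rate than the matrix that defines it.

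Several questions remain. We have not determined the optimal dependence on a growing degree $M$, or on $1-r_0$. Our constants are not optimized, and we report no numerical experiments. The estimator in Theorem 4.4 is a minimum distance estimator, for which we claim no efficient algorithm.

## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Proof of Lemma 3.2.

The function (3.1) has the sign of $\rho$ and tends to zero at infinity. Each $\phi_s$ is largest at the origin, and each $f_j$ takes every real value. The extreme value of (3.1) is therefore $\theta\int_0^\rho\phi_s(0,0)\,ds=\theta\alpha/(2\pi)$.

Let $\mathsf C$ be the Gaussian copula and $\mathsf I$ the independence copula. Then
$$\int(\mathsf C-\mathsf I)\,d(\mathsf C-\mathsf I)=\frac{\tau+1}4-2\,\frac{\rho^S+3}{12}+\frac14=\frac{3\tau-2\rho^S}{12}.$$
The second identity follows from $\tau=2\alpha/\pi$ and $\rho^S=(6/\pi)\arcsin(\rho/2)$ (Kruskal, 1958).

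Let $h(\alpha)=\alpha^2J(\alpha)$. This function is odd and analytic, with $h(\alpha)=\alpha^3/8+O(\alpha^5)$. Hence $J$ is smooth and $J'(0)=1/8$. Also,
$$h'(\alpha)=1-\frac{2\cos\alpha}{\sqrt{3+\cos^2\alpha}}.$$
The map $x\mapsto2x/\sqrt{3+x^2}$ is strictly increasing and concave on $[0,1]$. So $h'$ is strictly convex on $[0,\pi/2]$, with $h'(0)=0$. For $\alpha>0$ this gives $2h(\alpha)<\alpha h'(\alpha)$, that is, $J'(\alpha)>0$. Finally, $J'$ is even. □

### A.2. Concentration of the Statistics.

For distinct $j,k,l$, let
$$K(u_1,u_2,u_3)=\operatorname{cum}\big(I(Z_j\le u_1),I(Z_k\le u_2),I(Z_l\le u_3)\big).$$

LEMMA A.1. *With probability at least $1-1/d$, the following hold for all distinct $j,k,l$.*

(a) *$\|\widehat D_{jk}-D^0_{jk}\|_\infty\le C\delta$, and the same is true for each half of the sample.*

(b) *Uniformly in $x,y,z$, the sample cumulant of $I(X_j\le x)$, $I(X_k\le y)$ and $I(X_l\le z)$ is within $C\delta$ of $a_ja_ka_lK(f_j(x),f_k(y),f_l(z))$.*

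(c) *$|\widehat q_{jk}-(\theta\alpha)^2J(\alpha)|\le C\delta(|\rho|+\delta)$, where $\theta,\alpha,\rho$ refer to the pair $(j,k)$.*

PROOF. Orthants in dimension at most three form a VC class. Hence the expected uniform error of each such empirical distribution function is $O(n^{-1/2})$. By the bounded differences inequality and a union bound, all these errors are at most $C\delta_0$ with probability at least $1-1/(2d)$. Cumulants of indicators are fixed polynomials in these distribution functions, so Lemma 3.1 gives (a) and (b).

For (c), condition on the first half and put $g=\widehat D^{(1)}_{jk}$. Let $n_2$ be the size of the second half. The statistic $\int g\,d\widehat\nu^{(2)}_{jk}$ has mean $(1-1/n_2)\int g\,d\nu_{jk}$. Changing one observation changes it by at most $6\|g\|_\infty/n_2$. Hence, with probability at least $1-1/(2d)$, for all pairs,
$$\Big|\int g\,d(\widehat\nu^{(2)}_{jk}-\nu^0_{jk})\Big|\le C\|g\|_\infty(\delta_0+\eta r^2).$$
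By (a), $\|g\|_\infty\le C(|\rho|+\delta)$. Also $\|\nu^0_{jk}\|\le\int|\phi_\rho-\phi_0|\le C|\rho|$, so $|\int(g-D^0_{jk})\,d\nu^0_{jk}|\le C\delta|\rho|$. Lemma 3.2 completes the proof. □

The rest of the proof of Proposition 4.1 is deterministic on this event. To justify Remark 4.2, it is therefore enough to check Lemma A.1. The additional changes move every empirical measure of at most three coordinates by $O(\varepsilon)$ in total variation, which handles (a) and (b). For (c), mark the changed objects by primes. The change in $\widehat q/(2\pi)$ is
$$\int\widehat D'^{(1)}\,d(\widehat\nu'^{(2)}-\widehat\nu^{(2)})+\int\widehat D^{(2)}(x-,y-)\,d(\widehat\nu'^{(1)}-\widehat\nu^{(1)})(x,y).$$
Here we used Fubini's theorem and the fact that $\widehat\nu^{(2)}$ has zero margins. Both terms are $O(\varepsilon(|\rho|+\delta+\varepsilon))$, as required.

LEMMA A.2. *On the event of Lemma A.1, each of $\widehat p_{jk}$, $\widehat v_{jk}$ and $\widehat c_{k;jl}$ is within $C\delta$ of the true value of the corresponding quantity in (3.2).*

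PROOF. *Pairs.* We drop the subscripts. By (a), $|\widehat s-\theta\alpha|\le C\delta$, and so $|\rho|\le C(|\widehat s|+\delta)$. By (c) and the definition of $\widehat\alpha$,
$$\widehat s^{\,2}|J(\widehat\alpha)-J(\alpha)|\le2|\widehat q-\widehat s^{\,2}J(\alpha)|\le C\delta(|\widehat s|+\delta).$$
Since $J'\ge c$ on the interval in use, $|\widehat s|\,|\widehat\alpha-\alpha|\le C\delta$ when $|\widehat s|\ge\delta$. The same bound is trivial when $|\widehat s|<\delta$. Therefore
$$|\widehat p-\theta\rho|+|\widehat v-\theta\rho^2|+|\widehat p|\,|\widehat\rho-\rho|\le C\delta. \tag{A.1}$$
In particular,
$$w_{jk}\le|\rho_{jk}|+C\delta,\qquad|\rho_{jk}|\le C(w_{jk}+\delta). \tag{A.2}$$

*Thresholds.* For $|\rho|\le\rho_0$, the function $\Pi_\rho(u)$ is even in $u$, uniformly Lipschitz in $\rho$, and at least $c$ on $\mathcal U$. Write $\phi_s(u,v)=\phi_s(0,0)e^{-Q_s(u,v)/2}$, where the quadratic form satisfies $Q_s(u,v)\ge u^2$. For $0\le u<u'$, homogeneity gives
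$$\phi_s(u,vu/u')\ge e^{(u'^2-u^2)/2}\phi_s(u',v).$$
Thus $e^{u^2/2}\Pi_\rho(u)$ is nonincreasing on $[0,\infty)$. For $u\in\mathcal U$ and $0<\zeta\le1/(2L)$, it follows that
$$\Pi_\rho(u-\zeta)\ge\Pi_\rho(u)+c\zeta,\qquad\Pi_\rho(u+\zeta)\le\Pi_\rho(u)-c\zeta.$$
By (3.1), (a) and (A.1), for all $x$,
$$\Big|\sup_y|\widehat D_{k\,m(k)}(x,y)|-w_k\Pi_{\widehat\rho_{k\,m(k)}}(f_k(x))\Big|\le C\delta .$$
Take $\zeta=C'\delta/w_k$ with $C'$ large. If $\zeta\le1/(2L)$, the last two displays give
$$\{x:|f_k(x)|\le u-\zeta\}\subset A_k(u)\subset\{x:|f_k(x)|\le u+\zeta\}.$$
Since $f_k$ is continuous and nondecreasing, $|f_k(t_k(\pm u))\mp u|\le\zeta$. If instead $\zeta>1/(2L)$, then $w_k\le C\delta$. In either case,
$$(w_k+\delta)\min\{1,|f_k(t_k(u))-u|\}\le C\delta\qquad(|u|\in\mathcal U). \tag{A.3}$$

*Triples.* Let $\varphi$ be the density of $(Z_j,Z_k,Z_l)$. Let $\varphi^\circ$ be the density obtained by setting $\rho_{jk}=\rho_{jl}=0$. Then
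$$K(u_1,u_2,u_3)=\int_{z_1\le u_1}\prod_{i=2,3}\{I(z_i\le u_i)-\Phi(u_i)\}\,(\varphi-\varphi^\circ)(z)\,dz.$$
The segment between the two correlation matrices lies in $\mathcal K$. Differentiating along it gives $|\varphi-\varphi^\circ|(z)\le C(|\rho_{jk}|+|\rho_{jl}|)e^{-c|z|^2}$. By (A.2), replacing $u_1$ with $u_1'$ therefore changes $K$ by at most $C(w_j+\delta)\min(1,|u_1-u_1'|)$. The analogous bounds hold for the other two arguments.

By (A.3), moving the three estimated thresholds to their targets changes $K$ by at most $C\delta$. Finally, $\widehat c_{k;jl}$ is a fixed finite linear combination of sample cumulants of indicators, so (b) completes the proof. □

### A.3. Stability on a Triple.

LEMMA A.3. *There is $L=L(\kappa,r_0)$ with the following property. Let $(a,\rho)$ and $(a',\rho')$ lie in $[1-r_0,1]^3\times\mathcal K$, and suppose their values of (3.2) differ by at most $\gamma>0$. Let $\mu_k=\max_{j\ne k}|\rho_{jk}|$, and let $\mu$ be the second largest of the three $|\rho_{jk}|$. Then, for all $j\ne k$,*
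$$\rho_{jk}^2|a_ja_k-a_j'a_k'|\le C\gamma,\qquad\mu_k\mu\,|a_k-a_k'|\le C\gamma. \tag{A.4}$$

PROOF. For one pair, with $\theta=a_ja_k$,
$$\theta^2\rho^2=\theta'^2\rho'^2+O(\gamma)=\theta'\theta\rho^2+O(\gamma).$$
This proves the first bound.

Label the vertices so that $x=\rho_{12}$, $y=\rho_{13}$ and $z=\rho_{23}$ satisfy $|x|\ge|y|\ge|z|$. It suffices to prove
$$|xy|\,|a_1-a_1'|\le C\gamma. \tag{A.5}$$
Indeed, the first bound then gives $|xy|\,|a_2-a_2'|\le C\gamma$ and $y^2|a_3-a_3'|\le C\gamma$. We may assume $|xy|\ge\gamma$. In the rest of the proof, the constants do not depend on $L$.

*The remainder.* Since $\mathbb E[(Z_1^2-1)\chi(Z_1)]=1$, Gaussian regression gives $\operatorname{cum}(\chi(Z_1),Z_2,Z_3)=xy$. Hence
$$G(x,y,z)-xy=\mathbb E\big[(\chi(Z_1)-\mathbb E\chi(Z_1))\,(\psi(Z_2)\psi(Z_3)-Z_2Z_3)\big].$$
As $L\to\infty$, we have $\psi(t)\to t$ with $|\psi(t)|\le|t|$. Differentiate the Gaussian density and apply dominated convergence. The difference above and its first two derivatives tend to zero uniformly on compact sets of positive definite correlation matrices. The difference also vanishes on the three coordinate axes, where one variable is independent of the other two.

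Multiply the difference by a fixed smooth cutoff that equals one on $\mathcal K$ and has compact support in the positive definite set. We obtain a function $R$ on $\mathbb R^3$ that vanishes on the axes and whose second derivatives are bounded by some $\epsilon_L\to0$. Take $L$ large enough that $\epsilon_L\le1$.

Write $R_i$ for the partial derivatives. We have $\nabla R(0)=0$ and $R(\xi,0,0)=R_1(\xi,0,0)=0$. Consider any point with $|\xi_1|\le C|x|$ and $|\xi_2|,|\xi_3|\le C|y|$. At this point, Taylor's theorem gives
$$|R_1|\le C\epsilon_L|y|,\qquad|R_2|+|R_3|\le C\epsilon_L|x|,\qquad|R|\le C\epsilon_L|xy|,$$
$$|R-\xi_2R_2-\xi_3R_3|\le C\epsilon_Ly^2 .$$

*Comparison of the two parameters.* Use the coordinates
$$p_{jk}=a_ja_k\rho_{jk},\qquad b_1=\log a_1,\qquad b_2=\log(a_1a_2),\qquad b_3=\log(a_1a_3).$$
Then $a_1a_2a_3G(x,y,z)=p_{12}p_{13}/a_1+U$, where
$$U=e^{b_2+b_3-b_1}R\big(p_{12}e^{-b_2},\ p_{13}e^{-b_3},\ p_{23}e^{2b_1-b_2-b_3}\big).$$
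Join the two parameters by a segment in these coordinates. Along it each $a_j$ stays in $[1-r_0,1]$. Since $\gamma\le|y|$, the argument $\xi$ of $R$ satisfies the size conditions above. The derivatives of $U$ in the $p_{jk}$ are bounded, and
$$|\partial_{b_1}U|\le|R-2\xi_3R_3|\le C\epsilon_L|xy|,$$
$$|\partial_{b_2}U|\le|R-\xi_1R_1-\xi_3R_3|\le Cx^2,$$
$$|\partial_{b_3}U|\le|R-\xi_2R_2-\xi_3R_3|\le Cy^2 .$$
The first bound in (A.4) gives $x^2|b_2-b_2'|+y^2|b_3-b_3'|\le C\gamma$. Hence $|U-U'|\le C\gamma+C\epsilon_L|xy|\,|a_1-a_1'|$. The third-order quantities in (3.2) differ by at most $\gamma$, so
$$(1-r_0)^4|xy|\,|a_1-a_1'|\le|p_{12}p_{13}|\Big|\frac1{a_1}-\frac1{a_1'}\Big|\le C\gamma+C\epsilon_L|xy|\,|a_1-a_1'|.$$
Choosing $L$ with $C\epsilon_L\le(1-r_0)^4/2$ proves (A.5). □

### A.4. Proof of Proposition 4.1.

Work on the event of Lemma A.1. The bound (4.1) follows from (A.1). By Lemma A.2, the true and fitted parameters of each $T_k$ satisfy Lemma A.3 with $\gamma=C\delta$.

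Put $\bar w_k=\min(w_k,w_k')$. The triple $T_k$ contains a pair of weight $w_k$ that includes $k$, and a different pair of weight $w_k'$. By (A.2), $w_k\le\mu_k+C\delta$ and $\bar w_k\le\mu+C\delta$. Therefore (A.4) gives
$$(w_k+\delta)(\bar w_k+\delta)|\lambda_k-1|\le C\delta. \tag{A.6}$$

Let $P$ be $\{k\}$ or $\{k,m(k)\}$, and let $l\notin P$. The equation $\Sigma_{PP}\Omega_{Pl}=-\Sigma_{PP^c}\Omega_{P^cl}$ implies $|\Omega_{kl}|\le\sqrt2\kappa^2\|\Sigma_{PP^c}\|_{\max}$. With (A.2), this gives
$$|\rho_{kl}|+|\Omega_{kl}|\le\begin{cases}C(w_k+\delta),&l\ne k,\\ C(\bar w_k+\delta),&l\notin\{k,m(k)\}.\end{cases} \tag{A.7}$$
For distinct $j,k,l$, at least one of $j$ and $l$ differs from $m(k)$. So (A.6) and (A.7) prove (4.3).

For (4.2), suppose first that $m(k)=l$ and $m(l)=k$. Then $T_k=T_l$, and $\widehat a_k$ and $\widehat a_l$ come from the same fit. The first bound in (A.4) gives $\rho_{kl}^2|\lambda_k\lambda_l-1|\le C\delta$. By (A.7) and (A.2), $|\Omega_{kl}|\le C(|\rho_{kl}|+\delta)$, and (4.2) follows.

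In the remaining case we have $w_{kl}\le\bar w_k$. This is immediate if $m(k)\ne l$. If $m(k)=l$, then $m(l)\notin\{k,l\}$, so $w_k'\ge w_l\ge w_{kl}=w_k$. By (A.2) and (A.7),
$$|\rho_{kl}|(|\rho_{kl}|+|\Omega_{kl}|)\le C(\bar w_k+\delta)(w_k+\delta).$$
The same holds with $k$ and $l$ exchanged. Now use (A.6) and $|\lambda_k\lambda_l-1|\le C(|\lambda_k-1|+|\lambda_l-1|)$. □

### A.5. Proofs of Theorem 4.3 and Proposition 4.2.

All clean margins in this section are standard normal. Coordinates that are not mentioned are independent and uncontaminated. Every matrix we use satisfies $\|\Sigma-I\|_1\le1/2$, so $\|\Omega\|_1\le2\le\kappa$.

Define $E_{\theta,t}=\theta(\phi_{t/\theta}-\phi_0)$, which has zero margins. Suppose a pair has $a_1a_2=\theta$, correlation $t/\theta$, and outlier density $\omega$ with margins $\omega_1,\omega_2$. By Lemma 3.1, its observed density is the product of its margins plus
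$$E_{\theta,t}+(1-a_1)(1-a_2)(\omega-\omega_1\otimes\omega_2). \tag{A.8}$$
For $|\rho|\le1/4$, we have $\phi_\rho(z)\ge ce^{-2|z|^2/3}$, and the first two $\rho$-derivatives of $\phi_\rho(z)$ are bounded by $Ce^{-3|z|^2/8}$. Also $\partial_\theta E_{\theta,t}=\phi_\rho-\phi_0-\rho\,\partial_\rho\phi_\rho$ at $\rho=t/\theta$. For $\theta,\theta'\in[(1-r)^2,1]$ and $0\le t\le(1-r_0)^2/4$, it follows that
$$|E_{\theta,t}|\le Ct\,e^{-3|z|^2/8},\qquad|E_{\theta,t}-E_{\theta',t}|\le Crt^2e^{-3|z|^2/8}. \tag{A.9}$$
Let $g$ be the $N(0,4)$ density, so that $e^{-3|z|^2/8}\le C(g\otimes g)(z)$.

PROOF OF THEOREM 4.3. We use the following reduction. Take $N=\lfloor d/2\rfloor$ independent pairs with law $Q$. Under the alternative, one uniformly chosen pair has law $Q'$ instead. For $n$ observations, the $\chi^2$ divergence of the alternative from the null is
$$\{(1+\chi^2(Q'\|Q))^n-1\}/N .$$
This is at most one if $\chi^2(Q'\|Q)\le c\delta_0^2$. Every test then has error probability at least $1/4$ under one of the $N+1$ models.

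*The term $\delta_0$.* Take $Q=\phi_0$ and $Q'=\phi_\rho$ with $\rho=c\delta_0$. Then $\chi^2(Q'\|Q)=\rho^2/(1-\rho^2)$, and the reduction applies.

*The term $\eta r^2$.* Use a single pair with $a_1=a_2=1-r$, and put $\theta=(1-r)^2$ and $t=c\eta r^2$. The first model has correlation $t/\theta$ and outlier density $g\otimes g$. The second has correlation zero and outlier density $g\otimes g+E_{\theta,t}/r^2$. By (A.9), the added term is at most $\eta\,g\otimes g$ in absolute value, so both models are in $\mathcal P(r,\eta)$. By (A.8), they have the same observed law.

These two constructions prove (i), and the term $\delta$ in (ii).

*The term $\sqrt{r\delta}$.* Consider two models for a pair with independent outliers.

- Model A has $a_1=a_2=1-r/2$, outlier margins $g$, and correlation $t/\theta_A$, where $\theta_A=(1-r/2)^2$.
- Model B has $a_1=a_2=1-r$, outlier margins $(g+\phi)/2$, and correlation $t/\theta_B$, where $\theta_B=(1-r)^2$.

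The observed margins agree. The correlations differ by at least $rt$, and so do the off-diagonal entries of the precision matrices. The density of A is at least $\theta_A\phi_{t/\theta_A}$. Hence (A.8) and (A.9) give $\chi^2(B\|A)\le Cr^2t^4$.

If $\delta_0\le r$, take $t^2=c\delta_0/r$ and apply the reduction. The separation is of order $\sqrt{r\delta_0}$. If $\delta_0>r$, that term is dominated by $\delta_0$.

Finally, take a single pair and $t^2=c\eta r$. Add $(E_{\theta_A,t}-E_{\theta_B,t})/r^2$ to the outlier density of B. By (A.9), the new model is in $\mathcal P(r,\eta)$. By (A.8), it has the same observed law as A. The separation is of order $\sqrt{r\cdot\eta r^2}$. Taking the largest of the four separations proves (ii). □

PROOF OF PROPOSITION 4.2. Let $t^2=\beta/r$. In both models take $\rho_{12}=\rho_{13}=t$ and independent standard normal outliers.

- The first model has $a=(1-r,1,1)$ and $\rho_{23}=t^2$. It has no edge between 2 and 3.
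- The second has $a=(1,1-r,1-r)$ and $\rho_{23}=t^2/(1-r)^2$. It has $|\Omega_{23}|\ge\rho_{23}-t^2\ge\beta$.

For small $t$, the other edges have size at least $t/2\ge\beta$. By (A.8), the two models agree on the pairs $(1,2)$ and $(1,3)$. On the pair $(2,3)$, their densities differ by $E_{1,t^2}-E_{(1-r)^2,t^2}$. By (A.9), this has $L^1$ norm at most $Crt^4=C\beta^2/r$. □

### A.6. Proof of Theorem 4.4.

PROOF OF (i). For each pair, fit a bivariate model as in Definition 2.2 with $|\rho|\le\rho_0$. Choose it to minimize, within $1/n$, the uniform distance between its distribution function and the empirical one. Let $\widetilde S_{jk}$ be its latent correlation, and put $\widetilde S_{jj}=1$. With probability at least $1-1/d$, all fitted distribution functions are within $Cn^{-1/4}$ of the true ones.

It therefore suffices to consider two bivariate models whose distribution functions are within a small $\varepsilon$, and to prove that their correlations satisfy
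$$|\rho-\rho'|\le C/\log(1/\varepsilon). \tag{A.10}$$
The claim about the graph then follows from (4.4).

Let $H_i$ be the orthonormal Hermite polynomials. For bounded $g,h$, Mehler's formula gives
$$\mathcal B_\rho(g,h):=\operatorname{Cov}\big(g(Z_1),h(Z_2)\big)=\sum_{i\ge1}\rho^i\langle g,H_i\rangle\langle h,H_i\rangle .$$

*Step 1: signs.* We can write $\mathbb P(X_j\le x\mid Z_j=z)=(1-r)I(z\le f_j(x))+r\,b(z)$ with $0\le b\le1$. For functions with values in $[0,1]$, we have $|\mathcal B_\rho|\le|\rho|/4$. Let $D$ be the distribution function of $\nu_{12}$. If $\rho\ge0$, then
$$\sup D+\inf D\ge\Big\{\frac{(1-r)^2}{2\pi}-\frac{1-(1-r)^2}2\Big\}\rho\ge c\rho,$$
since $r\le1/8$. Likewise $\sup D+\inf D\le c\rho$ if $\rho\le0$. Thus $\rho\rho'<0$ implies $|\rho-\rho'|\le C\varepsilon$.

Otherwise, we may reflect the second coordinate in both models, which at most doubles $\varepsilon$, and we may exchange the models. So assume $\rho>\rho'\ge0$.

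*Step 2: comparison of the bilinear forms.* We construct linear maps $A_1,A_2$ on bounded functions, of norm at most two, such that
$$\big|\mathcal B_\rho(g,h)-\mathcal B_{\rho'}(A_1g,A_2h)\big|\le C\varepsilon^{1/5}\qquad(|g|,|h|\le1). \tag{A.11}$$
Partition axis $j$ into at most $2N$ intervals, each of probability at most $1/N$ under both clean margins. In the first model, let $P_j$ be the matrix $[\mathbb P(X_j\in I'\mid Y_j\in I)]_{I,I'}$, with identity rows for null intervals. It is stochastic, with diagonal entries at least $1-r$. Its inverse therefore has $\ell_\infty$ operator norm at most $1/(1-2r)\le2$.

Let $\bar g$ be the vector of averages $\mathbb E[g(Z_j)\mid Y_j\in I]$, set to zero on null intervals. Let $g^\sharp$ be the step function with values $P_j^{-1}\bar g$. Define $\tilde g(z)$ and $A_jg(z)$ to be $\mathbb E[g^\sharp(X_j)\mid Z_j=z]$ in the first and second model, respectively.

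The covariance of $g^\sharp(X_1)$ and $h^\sharp(X_2)$ is $\mathcal B_\rho(\tilde g,\tilde h)$ in the first model and $\mathcal B_{\rho'}(A_1g,A_2h)$ in the second. These differ by at most $CN^2\varepsilon$.

By construction, $g-\tilde g$ has mean zero on each latent interval of the first model. Let $Z^\circ$ be the point nearest zero in the closure of the latent interval containing $Z_1$. Then
$$\mathbb E|Z_1-Z^\circ|\le\int\min\{1/N,\mathbb P(|Z_1|>|t|)\}\,dt\le CN^{-1/2}.$$
The function $z\mapsto\mathbb E[h(Z_2)\mid Z_1=z]$ is Lipschitz with constant $C\|h\|_\infty$. Subtracting its value at $Z^\circ$ gives $|\mathcal B_\rho(g-\tilde g,h)|\le CN^{-1/2}$. The same argument bounds $\mathcal B_\rho(\tilde g,h-\tilde h)$. Taking $N=\lceil\varepsilon^{-2/5}\rceil$ proves (A.11).

*Step 3: determinants.* Let $V_m(\rho)$ be the supremum of $\det[\mathcal B_\rho(g_i,g_j)]_{i,j\le m}$ over functions with $|g_i|\le1$, and put $V_0=1$. By the Cauchy–Binet formula, this determinant equals
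$$\sum_{1\le s_1<\dots<s_m}\rho^{s_1+\dots+s_m}\big(\det[\langle g_i,H_{s_j}\rangle]\big)^2 .$$
Every exponent is at least $m(m+1)/2$, so
$$V_m(\rho')\le(\rho'/\rho)^{m(m+1)/2}V_m(\rho). \tag{A.12}$$
The same expansion and the Cauchy–Schwarz inequality give $|\det[\mathcal B_\rho(g_i,h_j)]|\le V_m(\rho)$ whenever $|g_i|,|h_j|\le1$.

We also have
$$V_m(\rho)\ge(\rho/C)^mV_{m-1}(\rho). \tag{A.13}$$
To see this, fix $g_1,\dots,g_{m-1}$. Choose $p$ of unit $L^2$ norm in the span of $H_1,\dots,H_m$ so that $g=p\,I(|z|\le3\sqrt{m+1})$ is $\mathcal B_\rho$-orthogonal to all of them. This is possible because there are only $m-1$ linear constraints.

The Hermite recurrence gives $\mathbb E[Z_1^2p(Z_1)^2]\le4(m+1)$. Hence $\langle g,p\rangle\ge1/2$, and $\mathcal B_\rho(g,g)\ge\rho^m/4$. Cramér's inequality $|H_i(z)|\le Ce^{z^2/4}$ gives $\|g\|_\infty\le C^m$. Adjoining $g/\|g\|_\infty$ to the list proves (A.13).

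*Step 4: conclusion.* Let $m$ be the largest integer with $(C_3/\rho)^m\varepsilon^{1/5}\le1$, where $C_3$ is a large constant. If $m=0$, then $\rho\le C_3\varepsilon^{1/5}$ and (A.10) holds.

Otherwise, choose $g_1,\dots,g_m$, bounded by one, so that $\Gamma=[\mathcal B_\rho(g_i,g_j)]$ has determinant at least $V_m(\rho)/2$. Its cofactors are at most $V_{m-1}(\rho)$ in absolute value. By (A.13), $\|\Gamma^{-1}\|_{\max}\le2(C/\rho)^m$. Put $\Gamma'=[\mathcal B_{\rho'}(A_1g_i,A_2g_j)]$. For large $C_3$, (A.11) gives $\|\Gamma^{-1}(\Gamma'-\Gamma)\|_1\le1/2$. Consequently,
$$2^{-m-1}V_m(\rho)\le|\det\Gamma'|\le4^mV_m(\rho').$$
In particular $\rho'>0$, and (A.12) gives $(m+1)\log(\rho/\rho')\le C$. By the choice of $m$,
$$\rho-\rho'\le\rho\log(\rho/\rho')\le\frac{C\rho\log(C_3/\rho)}{\log(1/\varepsilon)}\le\frac C{\log(1/\varepsilon)} .$$
This proves (A.10). □

PROOF OF (ii). Let $T^2=16\log n$ and $\sigma^2=cr/T^2$. Let $\zeta$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define a real signed measure $\omega$ by its Fourier transform,
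$$\widehat\omega(t)=(e^{-\sigma^2t^2/2}-1)\,\zeta(t/T).$$
We use the inequality $\|g\|_{L^1}\le C(\|\widehat g\|_{L^2}+\|\widehat g\,'\|_{L^2})$. After rescaling by $T$, it gives $b:=\|\omega\|\le C\sigma^2T^2\le r$. Put
$$\mu_0=(1-b)\sum_{i\ge0}|\omega|^{*i},\qquad\mu_1=\mu_0+\omega*\mu_0 .$$
Both measures have total mass one. Both dominate $\mu_0-|\omega|*\mu_0$, which is an atom of mass $1-b$ at zero. They are therefore probability measures with mass at least $1-r$ at zero.

Let $(Z_1,Z_2,Z_3)$ be standard Gaussian variables with $\rho_{12}=\rho_{13}=1/8$ and $\rho_{23}=1/64$. Let $\xi_0\sim\mu_0$, $\xi_1\sim\mu_1$ and $Z'\sim N(0,1)$ be independent of them and of each other. Both models have $X_2=Z_2$ and $X_3=Z_3$, and any further coordinates are independent and clean.

- In the first model, $Y_1=Z_1$ and $X_1=Y_1+\xi_1$.
- In the second, $Y_1=Z_1+\sigma Z'$ and $X_1=Y_1+\xi_0$.

Both belong to $\mathcal Q(r)$. The first has no edge between 2 and 3, while the second has $|\Omega_{23}|\ge c\sigma^2$. Their other edges have size at least $c$, and their values of $\rho_{12}$ differ by at least $c\sigma^2$.

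Given $(Z_2,Z_3)$, the variable $Z_1$ has variance $s^2\ge1/2$. After a common shift, the difference between the two conditional laws of $X_1$ is $\mu_0*g$, where
$$\widehat g(t)=e^{-s^2t^2/2}(e^{-\sigma^2t^2/2}-1)(1-\zeta(t/T)).$$
This vanishes on $[-T,T]$, so $\|g\|_{L^1}\le Ce^{-T^2/8}=C/n^2$. The two laws of the whole sample are thus within total variation distance $C/n\le1/2$. Since $\sigma^2$ is of order $1/\log n$, both claims follow. □
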